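\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Suc}{\mathbf{S}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\lp}{\mathsf{loop}}
\newcommand{\U}{\mathbin{U}}
\newcommand{\Us}{\mathbin{U_s}}
\newcommand{\LTLs}{\ensuremath{\mathrm{LTL}_s}}

\title{An Exact Correspondence Theorem\\ for Linear-time Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula of Linear-time Temporal Logic (LTL) expresses a second-order condition on the frame formed by the paths of a transition system, with the suffix relation and the successor function. Li and Belardinelli identified a class of Sahlqvist formulas for which this condition is first-order. We determine all LTL formulas with this property, where, as in their theorem, atoms range over arbitrary sets of paths. Up to frame equivalence, they are the members of a strictly larger Sahlqvist-style class, in which $FG$ counts as a box and $GF$ as a diamond. A single polynomial-time translation yields a first-order correspondent, on frames with at least two paths, for every formula that has one. Deciding whether a correspondent exists is coNEXPTIME-complete for Until as defined by Li and Belardinelli, and PSPACE-complete for the usual Until. The existence of a local correspondent remains decidable when atoms range over sets of states.
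\end{abstract}

\section{Introduction}

Correspondence theory asks when the validity of a modal formula, which is a second-order property of frames, can be stated in first-order logic \cite{vB84,BRV01}. Sahlqvist's theorem \cite{Sah75} gives a sufficient syntactic condition, and Kracht \cite{Kra93} described the first-order conditions obtained from it. Over arbitrary Kripke frames no decidable condition is both necessary and sufficient, by a theorem of Chagrova \cite{Cha91}.

Li and Belardinelli \cite{LB22} studied the question for Linear-time Temporal Logic (LTL). Their frames consist of the paths of a transition system, and their main theorem gives a local first-order correspondent to each member of a class of LTL Sahlqvist formulas. They propose the search for a larger class as a further problem.

\paragraph{Contribution.}
We replace their sufficient condition by an exact one. The Until of \cite{LB22} is defined from the suffix relation, and it differs from the usual Until on paths that end in a loop. We treat both operators. With atoms ranging over sets of paths, as in the main theorem of \cite{LB22}, we prove the following.
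\begin{enumerate}
\item A formula has a local first-order correspondent if and only if it is locally equivalent to an \emph{extended Sahlqvist formula} (Theorem~\ref{thm:main}). This class is larger than that of \cite{LB22}, even up to frame equivalence (Proposition~\ref{prop:strict}). We also list the first-order conditions that arise (Corollary~\ref{cor:kracht}).
\item One polynomial-time translation produces a correspondent for every formula that has one, on all frames with at least two paths. A propositional tautology test accounts for the remaining frame. In particular, correspondents can always be chosen of polynomial size (Theorem~\ref{thm:main}).
\item The existence of a correspondent, local or global, is PSPACE-complete for the usual Until and coNEXPTIME-complete for the Until of \cite{LB22} (Theorems~\ref{thm:pspace} and~\ref{thm:conexp}).
\end{enumerate}
When atoms range over sets of states, the same translation still finds a local correspondent whenever there is one, and existence is still decidable (Theorem~\ref{thm:state}).

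\paragraph{Related Work.}
The closest result is \cite[Theorem~4.7 and Lemma~4.2]{LB22}, and we know of no later strengthening of it. Our comparison is with that result for LTL. We do not study the auxiliary language LTL$'$, with path-indexed operators, through which it is obtained. The last section of \cite{LB22} infers from Chagrova's theorem that first-order definability is undecidable for LTL. Chagrova's theorem concerns arbitrary Kripke frames, and our results show that it does not transfer to path frames.

Sahlqvist's theorem has been extended to inductive formulas \cite{GV06} and to the $\mu$-calculus \cite{BBH12}. These results give sufficient conditions, and in the second case the correspondents use fixed points. On some restricted classes, such as Euclidean frames, every modal formula is first-order definable; see \cite{BT25}. On path frames the problem turns out to be decidable without being trivial.

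Several of our tools are classical. The method of minimal assignments is due to Sahlqvist and van Benthem. Our main lemma adapts the usual LTL tableau \cite{SC85,VW94} and reads lassos as finite words, as in \cite{CNP94}. Periodicity from a quadratic threshold is familiar from unary automata \cite{Chr86}. The doubling construction for short formulas and the encoding of truth assignments by residues go back to Stockmeyer and Meyer \cite{SM73}. The use of primes between consecutive cubes to make that encoding succinct is due to Gr\"adel; see \cite{Haa14}. Primitive words in regular languages, which appear in Sec.~\ref{sec:state}, were studied in \cite{IKSY88}.

\paragraph{Structure of the Paper.}
Sec.~\ref{sec:prelim} fixes the semantics and reduces validity at a path to the shape of that path. Sec.~\ref{sec:sahl} introduces the extended Sahlqvist formulas. Sec.~\ref{sec:corr} proves the correspondence theorem, and Sec.~\ref{sec:decide} treats the decision problem.

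\section{Preliminaries: Linear-time Temporal Logic}\label{sec:prelim}

We first define a language with both Until operators. We then introduce the spectrum of a formula, on which all later arguments rest.

\subsection{LTL: Syntax}

\emph{Formulas} are built from atoms $q$ by
\[
\varphi ::= q \mid \top \mid \neg\varphi \mid \varphi\wedge\varphi \mid X\varphi \mid \varphi\U\varphi \mid \varphi\Us\varphi .
\]
We write LTL for the formulas without $U_s$, which form the language of \cite{LB22}, and \LTLs{} for the formulas without $U$. The other Boolean connectives are abbreviations. The formula $F\varphi$ stands for $\top\U\varphi$ or $\top\Us\varphi$, which will have the same meaning, and $G\varphi$ stands for $\neg F\neg\varphi$. The number of subformulas of $\varphi$ is $|\varphi|$.

\subsection{LTL: Semantics}

A \emph{transition system} is a nonempty set of states with a serial binary relation. Its \emph{path frame} is $(W,\leqslant,\Suc)$, where $W$ is the set of infinite paths, $\Suc$ deletes the first state of a path, and $w\leqslant v$ means that $v=\Suc^i w$ for some $i\geqslant 0$. An \emph{assignment} $h$ maps atoms to subsets of $W$. The clauses for atoms and Boolean connectives are the usual ones, and
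\begin{center}
\begin{tabular}{lcl}
$w\vDash X\varphi$ & iff & $\Suc w\vDash\varphi$;\\
$w\vDash\varphi\U\psi$ & iff & some $u\geqslant w$ satisfies $\psi$, and every $v\neq u$ with $w\leqslant v\leqslant u$ satisfies $\varphi$;\\
$w\vDash\varphi\Us\psi$ & iff & for some $i\geqslant0$, $\Suc^iw\vDash\psi$ and $\Suc^jw\vDash\varphi$ for all $j<i$.
\end{tabular}
\end{center}
We call $U$ the \emph{order Until}; its clause is that of \cite{LB22}. The \emph{step Until} $U_s$ is the usual operator \cite{BK08}.

\begin{remark}
Both assignments to states and assignments to paths appear in \cite[Sec.~2.2]{LB22}. The main theorem there quantifies over unary predicates on $W$, and its minimal assignments are sets of paths. We follow that theorem, and return to states in Sec.~\ref{sec:state}.
\end{remark}

\subsection{Correspondence and Spectra}

\begin{definition}[Correspondence]
A formula is \emph{valid at $w$} if it holds at $w$ under all assignments. A first-order formula $\alpha(x)$ over $\{\leqslant,\Suc,=\}$ is a \emph{local correspondent} of $\varphi$ if, in every path frame, it defines the set of paths at which $\varphi$ is valid. A first-order sentence is a \emph{global correspondent} of $\varphi$ if it holds in exactly those path frames in which $\varphi$ is valid at all paths. Two formulas are \emph{locally equivalent} if they are valid at the same paths of every path frame.
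\end{definition}

For $m\geqslant0$ and $n\geqslant1$, the \emph{lasso} $L_{m,n}$ is the system $0\to1\to\cdots\to m+n-1\to m$. Its \emph{tail} consists of the points below $m$, and its \emph{loop} of the others. The \emph{ray} $L_\infty$ is $0\to1\to2\to\cdots$. In these systems we identify a path with its first state.

The suffixes of a path $w$ form a copy of exactly one of these frames, with $w$ in the role of $0$. Accordingly, the \emph{shape} of $w$ is a pair $(m,n)$, called a finite shape, or $\infty$. Truth at $w$ depends only on the assignment to the suffixes of $w$. Hence validity at $w$ depends only on the shape of $w$.

\begin{definition}[Spectrum]
The \emph{spectrum} $\Sp(\varphi)$ is the set of shapes at which $\varphi$ is \emph{not} valid. For $N\geqslant1$ put
\[
\kappa_N(m,n)=(\min(m,N),\min(n,N)),\qquad \kappa_N(\infty)=\infty .
\]
A set $\Sigma$ of shapes is \emph{$N$-stable} if $\sigma\in\Sigma\Leftrightarrow\kappa_N(\sigma)\in\Sigma$ for all shapes $\sigma$. It is \emph{stable} if it is $N$-stable for some $N$.
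\end{definition}

An $N$-stable set is $N'$-stable for all $N'\geqslant N$, so the stable sets form a Boolean algebra.

Let $O_{m,n}$ be the linear order $0\prec\cdots\prec m+n-1$ with a unary predicate $C$ for the loop of $L_{m,n}$. The point $0$, the function $\Suc$ and the relation $\leqslant$ are first-order definable in $O_{m,n}$, uniformly in $m$ and $n$. For instance, $i\leqslant j$ iff $i\preceq j$ or $C(j)$.

\begin{lemma}[Threshold]\label{lem:threshold}
For every first-order sentence $\gamma$ over $\{\prec,C\}$, the set $\{(m,n): O_{m,n}\vDash\gamma\}$ is stable. Hence so is $\{(m,n):L_{m,n}\vDash\alpha(0)\}$ for every first-order $\alpha(x)$ over $\{\leqslant,\Suc\}$.
\end{lemma}
\begin{proof}
Let $\gamma$ have quantifier rank $r$. Duplicator wins the $r$-round Ehrenfeucht--Fra\"iss\'e game on any two finite linear orders with at least $2^r$ elements each \cite[Theorem~3.6]{Lib04}. Playing separately on the tails and on the loops shows that the first set is $2^r$-stable. The second claim follows by uniform definability.
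\end{proof}

\begin{lemma}[Unfolding]\label{lem:unfold}
Let $\Sigma=\Sp(\varphi)$.
\begin{enumerate}
\item Suppose that $\varphi\in\LTLs$. If $(m,n)\in\Sigma$, $m\leqslant m'$ and $n\mid n'$, then $(m',n')\in\Sigma$. If $\Sigma$ is nonempty, it contains both $\infty$ and a finite shape.
\item For every $\varphi$,
\begin{equation}\label{eq:star}
(m,1)\in\Sigma\quad\text{implies}\quad (m+1,1)\in\Sigma\ \text{ and }\ \infty\in\Sigma .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For $\varphi\in\LTLs$, we have $\infty\in\Sigma$ iff some infinite word satisfies $\neg\varphi$ in the usual sense. Likewise $(m,n)\in\Sigma$ iff some word $uv^\omega$ with $|u|=m$ and $|v|=n$ does. Such a word can also be written with lengths $m'$ and $n'$. Every satisfiable formula has an ultimately periodic model \cite{SC85}. This proves the first item. The second follows from it, because on $L_{m,1}$ and $L_\infty$ the relation $\leqslant$ is a linear order and $U$ agrees with $U_s$.
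\end{proof}

\section{Extended Sahlqvist Formulas for LTL}\label{sec:sahl}

On a lasso, $FG\psi$ says that $\psi$ holds at all points of the loop, and $GF\psi$ says that it holds at some point of the loop. Stability places no demand on the ray. We may therefore treat $FG$ as a box and $GF$ as a diamond.

\subsection{Boxed, Negative and Untied Formulas}

\begin{definition}[Extended Sahlqvist Formulas]
A formula $\nu$ is \emph{negative} if each occurrence of an atom in it lies under an odd number of negations. In particular, formulas without atoms are negative. \emph{Boxed} formulas $\beta$ and \emph{untied} formulas $E$ are given by
\begin{align*}
\beta &::= q\mid\nu\mid\beta\wedge\beta\mid X\beta\mid G\beta\mid FG\beta,\\
E &::= \beta\mid E\wedge E\mid E\vee E\mid XE\mid GFE\mid \beta\U E\mid\beta\Us E .
\end{align*}
An \emph{extended Sahlqvist formula} is a conjunction of negated untied formulas.
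\end{definition}

The class of \cite[Definition~3.7]{LB22} is the following special case. There $\beta$ is either an atom preceded by a string of $X$'s and $G$'s, or the negation of a positive formula, and $E::=\beta\mid E\wedge E\mid\beta\U E$.

\begin{lemma}[Minimal Assignments]\label{lem:sound}
Every extended Sahlqvist formula has a stable spectrum.
\end{lemma}
\begin{proof}
We translate formulas into first-order logic over $O_{m,n}$, with a predicate $Q_j$ for each atom $q_j$. Below, $R$ always denotes a formula without the $Q_j$.

The translations of $X\beta$, $G\beta$ and $FG\beta$ at $x$ have the form $\forall y(R(x,y)\to ST_y(\beta))$. Those of $XE$ and $GFE$ have the form $\exists y(R(x,y)\wedge ST_y(E))$. For $FG$ and $GF$ we take $R(x,y)=C(y)$. Either Until, applied to $\psi_1$ and $\psi_2$, translates to
\[
\exists y\big(x\leqslant y\wedge ST_y(\psi_2)\wedge\forall v(R(x,v,y)\to ST_v(\psi_1))\big).
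\]
For $U$ this is the definition. For $U_s$, the formula $R$ says that, starting from $x$, the point $v$ is met before the first visit to $y$. This means $x\preceq v\prec y$ if $x\preceq y$, and $x\preceq v\vee(C(v)\wedge v\prec y)$ otherwise.

Call a first-order formula \emph{simple} if it is equivalent to one of the form
\[
\delta(\bar z)\wedge\bigwedge_j\forall y\big(\rho_j(\bar z,y)\to Q_j(y)\big),
\]
where the predicates $\bar Q$ do not occur in the $\rho_j$ and occur only negatively in $\delta$. Formulas without $\bar Q$ are simple, and so are the translations of atoms and of negative formulas. Simple formulas are closed under conjunction. They are also closed under $\forall v(R\to\cdot)$: replace $\delta$ by $\forall v(R\to\delta)$ and $\rho_j$ by $\exists v(R\wedge\rho_j)$.

By induction, boxed formulas have simple translations, and untied formulas translate to finite disjunctions of formulas $\exists\bar z\,\chi$ with $\chi$ simple. For fixed $\bar z$, the $\rho_j$ define the least predicates that satisfy the implications in $\chi$, and $\delta$ is antitone in $\bar Q$. Hence $\exists\bar Q\,\chi$ is equivalent to the result of substituting the $\rho_j$ for the $Q_j$ in $\delta$.

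Thus the satisfiability of an untied $E$ at $0$ is a first-order property of $O_{m,n}$. By Lemma~\ref{lem:threshold}, $\Sp(\neg E)$ is stable. The spectrum of a conjunction is the union of the spectra of its conjuncts.
\end{proof}

\subsection{Defining Stable Spectra}

For untied $E$, let $\Sat(E)=\Sp(\neg E)$ be the set of shapes at which $E$ is satisfiable. These sets are closed under finite unions, by $\vee$. They are closed under finite intersections, by $\wedge$ after renaming the atoms apart.

Put $\lp=\neg(\bot\U\top)$. A witness for $\bot\U\top$ at $w$ must be $w$ itself, and $w$ is a witness iff no other $v$ satisfies $w\leqslant v\leqslant w$. So $\lp$ holds exactly on loops of length at least $2$. On a loop, $(\neg q)\U\top$ says that at most one point of the loop satisfies $q$. For $a\geqslant0$ and $b\geqslant1$ we obtain the following table of untied formulas.
\begin{center}
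\begin{tabular}{lll}
$E$ & $(m,n)\in\Sat(E)$ iff & $\infty\in\Sat(E)$\\ \hline
$H_a=X^{a+1}Gq\wedge\neg X^aq$ & $m>a$ & yes\\
$D_b=GF(q\wedge\neg X^bq)$ & $n\nmid b$ & yes\\
$G\neg\lp$ & $n=1$ & yes\\
$F\,\lp$ & $n\geqslant2$ & no\\
$X^a\lp$ & $n\geqslant2$ and $m\leqslant a$ & no\\
$F(\lp\wedge q\wedge X^bq\wedge((\neg q)\U\top))$ & $n\geqslant2$ and $n\mid b$ & no
\end{tabular}
\end{center}
Indeed, $H_a$ is satisfiable at $w$ iff $\Suc^{a+1}w\not\leqslant\Suc^aw$. The formula $D_b$ is satisfiable on a lasso iff $\Suc^b$ moves a point of the loop, and on the ray we can let $q$ hold at the multiples of $b+1$. The other rows follow from the two observations above.

\begin{lemma}\label{lem:complete}
\begin{enumerate}
\item Every stable set $\Sigma$ satisfying \eqref{eq:star} equals $\Sat(E)$ for an untied formula $E$ of LTL.
\item If $\varphi\in\LTLs$ has a stable spectrum $\Sigma$, then $\Sigma$ is obtained from the sets $\Sat(H_a)$ and $\Sat(D_b)$ by finite, possibly empty, unions and intersections.
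\end{enumerate}
\end{lemma}
\begin{proof}
In both parts, fix $N\geqslant2$ such that $\Sigma$ is $N$-stable.

(1) The finite shapes in $\Sigma$ with $n\geqslant2$ form a finite union of fibres of $\kappa_N$. Each fibre is cut out of $\Sat(F\,\lp)$ by a condition $m=a$ or $m\geqslant N$, and a condition $n=b$ or $n\geqslant N$. Lower and upper bounds on $m$ are in the table. The condition $n\geqslant b$ says that $n$ divides none of $1,\dots,b-1$, and adding $n\mid b$ gives $n=b$. So each fibre is an intersection of sets from the table.

By \eqref{eq:star}, the rest of $\Sigma$ is $\emptyset$, $\{\infty\}$, or $\{\infty\}\cup\{(m,1):m\geqslant a\}$ for some $a$. These sets are given by $\bot$, $G\neg\lp\wedge D_1$ and $G\neg\lp\wedge H_{a-1}$ respectively, where $H_{-1}=\top$.

(2) Assume $\Sigma\neq\emptyset$. By Lemma~\ref{lem:unfold}, $\Sigma$ contains $\infty$ and a finite shape. Given $(m,n)\notin\Sigma$, let $V$ be the set of finite shapes $(m',n')$ subject to the constraints
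\[
m'\leqslant m\ \text{ if } m<N,\qquad\qquad n'\mid n\ \text{ if } n<N.
\]
If $(m',n')\in V\cap\Sigma$, then $(\max(m,m'),\operatorname{lcm}(n,n'))\in\Sigma$ by Lemma~\ref{lem:unfold}. This shape has the same image under $\kappa_N$ as $(m,n)$, a contradiction. So $V$ is disjoint from $\Sigma$, and in particular at least one constraint is present. The complement of $V$ is therefore $\Sat(H_m)$, $\Sat(D_n)$ or their union. There are finitely many sets $V$, and they cover the complement of $\Sigma$. Hence $\Sigma$ is the intersection of their complements.
\end{proof}

The extension of the class is necessary. The witness is McKinsey's formula, which plays a similar role on transitive Kripke frames \cite[Chapter~3]{BRV01}.

\begin{proposition}\label{prop:strict}
No Sahlqvist formula of \cite{LB22} for LTL is valid on the same path frames as the extended Sahlqvist formula $\neg(GFq\wedge GF\neg q)$.
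\end{proposition}
\begin{proof}
The latter formula is valid on every $L_{m,1}$ and is not valid on $L_\infty$. It suffices to show that if an untied formula $E$ of \cite{LB22} is satisfiable on $L_\infty$, then it is satisfiable on some $L_{m,1}$.

Suppose that $E$ holds at a point of $L_\infty$ under $h$. We claim that there is $h_0\subseteq h$, with all values finite or cofinite, such that $E$ holds at that point under every $g$ with $h_0\subseteq g\subseteq h$. For an atom preceded by $X$'s and $G$'s, take the required singleton or final segment. For a negative formula, take the empty assignment. A conjunction is witnessed by finitely many instances of its immediate subformulas, and so is an Until; take the union of their assignments.

The assignment $h_0$ is eventually constant on the atoms of $E$. It is therefore the unfolding of an assignment on some $L_{m,1}$, which also satisfies $E$.
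\end{proof}

\section{Correspondence Theorem}\label{sec:corr}

We now describe the spectrum of an arbitrary formula by walks in a finite graph, and then express these walks in first-order logic. For the rest of the paper we associate with $\varphi$ the numbers
\[
K=2^{4|\varphi|},\qquad N=2K^2=2^{8|\varphi|+1}.
\]

\subsection{Main Lemma}

\begin{lemma}[Main Lemma]\label{lem:main}
From $\varphi$ one can compute, in polynomial time, propositional formulas defining subsets $I,Z$ of $\{0,1\}^{4|\varphi|}$ and binary relations $A,B$ on this set, with the following property. A finite shape $(m,n)$ is in $\Sp(\varphi)$ iff some walk from $I$ to $Z$ consists of $m$ steps in $A$ followed by $n$ steps in $B$.
\end{lemma}
\begin{proof}
A \emph{type} is a set of subformulas of $\varphi$ that respects $\top$, $\neg$ and $\wedge$. Consider a labelling of $L_{m,n}$ by types $t_i$, and write $i'$ for $\Suc i$. Impose the following conditions on all subformulas $\chi$.
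\begin{enumerate}
\item[(T1)] If $\chi=X\psi$, then $\chi\in t_i$ iff $\psi\in t_{i'}$.
\item[(T2)] If $\chi=\psi_1\Us\psi_2$, or if $\chi=\psi_1\U\psi_2$ and $i<m$, then $\chi\in t_i$ iff either $\psi_2\in t_i$, or $\psi_1\in t_i$ and $\chi\in t_{i'}$.
\item[(T3)] If $\chi=\psi_1\Us\psi_2$, then some $i\geqslant m$ has $\chi\notin t_i$ or $\psi_2\in t_i$.
\item[(T4)] If $\chi=\psi_1\U\psi_2$ and $i\geqslant m$, then $\chi\in t_i$ iff some point of the loop has $\psi_2$ in its type and all other points of the loop have $\psi_1$ in theirs.
\end{enumerate}
Under any assignment, the sets of true subformulas satisfy (T1)--(T4).

Conversely, take a labelling that satisfies them, and read off an assignment from its atoms. We show by induction that $\chi\in t_i$ iff $i\vDash\chi$. Only the Until cases need comment. For $U$, condition (T4) is the semantic clause on the loop, and (T2) then determines the values backwards along the tail. For $U_s$, if $i\vDash\chi$, then (T2) carries membership back from the witness to $i$. If $\chi\in t_i$, then (T2) carries $\chi$ and $\psi_1$ forwards until $\psi_2$ appears, and (T3) ensures that it does appear.

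So $(m,n)\in\Sp(\varphi)$ iff some labelling satisfies (T1)--(T4) and has $\varphi\notin t_0$.

We check this along a walk through vertices $(t,f,\mu)$. Here $t$ is the current type, $f$ stores the first type of the loop, and $\mu$ is a tuple of bits that is updated on reading a type $t$.
\begin{itemize}
\item For each $U_s$-subformula there is one bit, initially $0$. It is set when $t$ meets the requirement in (T3).
\item For each subformula $\psi_1\U\psi_2$ there are two bits $(a,b)$, initially $(1,0)$. They are updated to
\[
\big(a\wedge[\psi_1\in t],\ \ (b\wedge[\psi_1\in t])\vee(a\wedge[\psi_2\in t])\big).
\]
Thus $a$ says that all types read contain $\psi_1$. The bit $b$ says that the type at some position read contains $\psi_2$, and those at all other positions contain $\psi_1$.
\end{itemize}
Let $\mu_0$ be the initial tuple. The set $I$ consists of the vertices $(t,t,\mu_0)$ with $\varphi\notin t$. An $A$-step leads from $(t,t,\mu_0)$ to $(t',t',\mu_0)$ when $t,t'$ satisfy (T1) and (T2) as at a point of the tail. A $B$-step leads from $(t,f,\mu)$ to $(t',f,\mu')$ when $t,t'$ satisfy (T1) and (T2) as at a point of the loop, they contain the same $U$-formulas, and $\mu'$ is the update of $\mu$ by $t$. The set $Z$ consists of the vertices $(f,f,\mu)$ in which all $U_s$-bits are set and the bit $b$ of each $U$-formula $\chi$ equals $[\chi\in f]$.

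The walks in the statement now describe exactly the required labellings. A vertex takes at most $4|\varphi|$ bits, and we pad with zeros. Each of $I,Z,A,B$ is a conjunction of $O(|\varphi|)$ conditions on boundedly many bits.
\end{proof}

\begin{lemma}[Periodicity]\label{lem:period}
Membership of $(m,n)$ in $\Sp(\varphi)$ is unchanged when $K!$ is added to a coordinate that is at least $N$. Consequently, if $\Sp(\varphi)$ is stable, then it is $N$-stable.
\end{lemma}
\begin{proof}
Let $\ell,\ell'\geqslant N$ be congruent modulo $K!$. We show that, in a graph with $K$ vertices, a walk of length $\ell$ can be replaced by one of length $\ell'$ with the same endpoints.

The walk passes through a vertex $v$ that lies on a closed walk of some length $c$ with $1\leqslant c\leqslant K$. Split the walk at $v$. If either part has length at least $Kc$, it visits some vertex at two times that are congruent modulo $c$, and we delete the segment between them. Repeating this gives a walk through $v$ of length less than $2Kc\leqslant N$ and congruent to $\ell$ modulo $c$. Since $c$ divides $K!$, inserting copies of the closed walk brings the length to $\ell'$. Applied to $A$ and to $B$, this proves the first claim.

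Now let $\Sp(\varphi)$ be $M$-stable. In both $(m,n)$ and $\kappa_N(m,n)$, add $M\cdot K!$ to each coordinate that is at least $N$. Neither membership changes, and the two resulting shapes have the same image under $\kappa_M$.
\end{proof}

\subsection{Translation}

\begin{lemma}\label{lem:translation}
From any formula $\varphi$ one can compute, in polynomial time, a first-order formula $\alpha_\varphi(x)$ with the following property. In every path frame with at least two paths, $\alpha_\varphi$ holds at a path of shape $\sigma$ iff $\kappa_N(\sigma)\notin\Sp(\varphi)$.
\end{lemma}
\begin{proof}
We may use quantified Boolean variables. In a structure with at least two elements, such a variable can be replaced by a first-order variable $z$, read as true iff $z=x$.

The statement $\infty\in\Sp(\varphi)$ is an instance of ordinary LTL satisfiability, which is in PSPACE \cite{SC85}. Truth of quantified Boolean formulas is PSPACE-complete \cite{SM73}. So we can compute, in polynomial time, a closed quantified Boolean formula $\Theta$ that is true iff $\infty\in\Sp(\varphi)$.

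For a formula $\rho(\bar u;\bar v)$ on tuples of paths and bits, put $\rho^{[0]}=\rho$ and
\[
\rho^{[j+1]}(\bar u;\bar v)=\exists\bar z\,\forall\bar u'\bar v'\Big(\big((\bar u',\bar v')=(\bar u,\bar z)\vee(\bar u',\bar v')=(\bar z,\bar v)\big)\to\rho^{[j]}(\bar u';\bar v')\Big),
\]
where equality of bits means $\leftrightarrow$. The formula $\rho^{[j]}$ defines the $2^j$-fold composition of $\rho$, and it contains only one copy of $\rho$. We use it with $j=k:=8|\varphi|+1$, so that $2^k=N$.

The formula $\cyc(y)=(\Suc y\leqslant y)$ says that $y$ lies on a loop. Let $s,s',s''$ be tuples of $4|\varphi|$ bits and let $\xi,\xi'$ be single bits. Define
\begin{align*}
\tau(y,s;y',s')={}&\big(\neg\cyc(y)\wedge y'=\Suc y\wedge A(s,s')\big)\vee\big(\cyc(y)\wedge(y',s')=(y,s)\big),\\
\lambda_e(y,\xi,s;y',\xi',s')={}&\big(\neg(\xi\wedge y=e)\wedge y'=\Suc y\wedge\xi'\wedge B(s,s')\big)\\
&\vee\big(\xi\wedge y=e\wedge(y',\xi',s')=(y,\xi,s)\big).
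\end{align*}
Suppose that $x$ has shape $(m,n)$ and that $e$ lies on its loop. Started at $y=x$, the relation $\tau$ makes one $A$-step for each point of the tail and then idles. So $N$ iterations make exactly $\min(m,N)$ steps in $A$. Started at $(y,\xi)=(e,0)$, the relation $\lambda_e$ makes $B$-steps until it first returns to $e$ and then idles. So $N$ iterations make exactly $\min(n,N)$ steps in $B$.

Let $\alpha_\varphi(x)$ be the negation of
\begin{align*}
&\big(\Theta\wedge\neg\exists e\,(x\leqslant e\wedge\cyc(e))\big)\ \vee\ \exists e,y,y',\xi,s,s',s''\,\Big(x\leqslant e\wedge\cyc(e)\\
&\qquad\qquad\wedge I(s)\wedge\tau^{[k]}(x,s;y,s')\wedge\lambda_e^{[k]}(e,0,s';y',\xi,s'')\wedge Z(s'')\Big).
\end{align*}
At shape $\infty$ the displayed formula is equivalent to $\Theta$. At shape $(m,n)$ it says that $\kappa_N(m,n)\in\Sp(\varphi)$, by Lemma~\ref{lem:main}. Each part of it is constructed in polynomial time.
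\end{proof}

\subsection{Correspondence Theorem}

\begin{theorem}[Exact Correspondence Theorem]\label{thm:main}
For every formula $\varphi$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\varphi$ has a local first-order correspondent.
\item[(b)] $\Sp(\varphi)$ is stable.
\item[(c)] $\Sp(\varphi)$ is $2^{8|\varphi|+1}$-stable.
\item[(d)] The polynomial-time computable formula $\alpha_\varphi$ defines the validity of $\varphi$ in every path frame with at least two paths.
\item[(e)] $\varphi$ is locally equivalent to an extended Sahlqvist formula.
\end{enumerate}
If these conditions hold, $\varphi$ has a local correspondent of size polynomial in $|\varphi|$. The formula in (e) can be taken in LTL. If $\varphi\in\LTLs$, it can be taken with $X$, $F$ and $G$ as its only temporal operators.
\end{theorem}
\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) follow from Lemmas~\ref{lem:threshold}, \ref{lem:period} and~\ref{lem:translation} respectively.

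Assume (d). The only frame with one path is $L_{0,1}$. If $\varphi$ is valid there, then $\alpha_\varphi\vee\forall y\,(y=x)$ is a local correspondent. Otherwise $\alpha_\varphi\wedge\exists y\,(y\neq x)$ is one. This gives (a) and the size bound.

Lemma~\ref{lem:sound} gives (e)$\Rightarrow$(b). Lemma~\ref{lem:complete}, together with \eqref{eq:star}, gives (b)$\Rightarrow$(e) and the last two assertions.
\end{proof}

\begin{remark}
On $L_{0,1}$, the formula $X\psi$ is equivalent to $\psi$ and either Until is equivalent to its right argument. Validity there is thus a propositional tautology test. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time translation as in (d) can also cover this frame. Indeed, every propositional formula has the correspondent $\top$ or $\bot$, and first-order formulas can be evaluated on a one-element structure in polynomial time.
\end{remark}

The next corollary is an analogue of Kracht's theorem for the whole language.

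\begin{corollary}\label{cor:kracht}
Up to equivalence over path frames, the local correspondents of formulas are the following.
\begin{enumerate}
\item For LTL: the conditions ``the shape of $x$ is not in $\Sigma$'', where $\Sigma$ is stable and satisfies \eqref{eq:star}.
\item For \LTLs: the formulas built with $\wedge$ and $\vee$ from $\top$, $\bot$,
\[
\Suc^{a+1}x\leqslant\Suc^ax\quad(a\geqslant0)\qquad\text{and}\qquad\exists y\,(x\leqslant y\wedge\Suc^by=y)\quad(b\geqslant1).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The first item combines Theorem~\ref{thm:main} with Lemmas~\ref{lem:unfold}(2) and~\ref{lem:complete}(1). The two displayed formulas correspond to $\neg H_a$ and $\neg D_b$. The second item therefore follows from Lemma~\ref{lem:complete}(2) and the closure of the sets $\Sat(E)$ under union and intersection.
\end{proof}

\begin{corollary}\label{cor:global}
A formula $\varphi$ has a global correspondent iff $G\varphi$ has a local one. A formula of \LTLs{} has a global correspondent iff it has a local one.
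\end{corollary}
\begin{proof}
The universal closure of a local correspondent of $G\varphi$ is a global correspondent of $\varphi$. Conversely, $\varphi$ is valid throughout $L_{m,n}$ iff $G\varphi$ is valid at $0$. So a global correspondent of $\varphi$ makes $\Sp(G\varphi)$ stable by Lemma~\ref{lem:threshold}, and Theorem~\ref{thm:main} applies.

The points of $L_{m,n}$ have shapes $(m',n)$ with $m'\leqslant m$, and those of $L_\infty$ have shape $\infty$. For $\varphi\in\LTLs$, Lemma~\ref{lem:unfold} therefore gives $\Sp(G\varphi)=\Sp(\varphi)$.
\end{proof}

\section{Deciding Correspondence}\label{sec:decide}

The translation $\alpha_\varphi$ does not tell us whether a correspondent exists. In this section we determine the cost of that question. Hardness is with respect to polynomial-time many-one reductions, and we refer to \cite{Pap94} for standard facts about complexity classes.

\subsection{The Step Until}

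For the usual Until, one lasso settles the matter.

\begin{lemma}[Prime Test]\label{lem:prime}
Let $\varphi\in\LTLs$ have a nonempty spectrum $\Sigma$. Let $m_0$ be the least first coordinate of a finite shape in $\Sigma$, and let $p\geqslant N$ be any prime. Then $\varphi$ has a local correspondent iff $(m_0,p)\in\Sigma$.
\end{lemma}
\begin{proof}
Choose $n$ with $(m_0,n)\in\Sigma$. Then $(m_0,nN)\in\Sigma$ by Lemma~\ref{lem:unfold}. If $\varphi$ has a correspondent, $N$-stability gives $(m_0,p)\in\Sigma$.

Conversely, take a labelling of $L_{m_0,p}$ that satisfies (T1)--(T3) and has $\varphi\notin t_0$. Condition (T4) is vacuous. There are fewer than $p$ types, so $t_i=t_j$ for some points $i<j$ of the loop. Repeat the loop $r\geqslant1$ times, and insert $r'\geqslant0$ copies of $t_i\cdots t_{j-1}$ before one occurrence of $t_i$. Conditions (T1)--(T3) still hold, so $(m_0,rp+r'(j-i))\in\Sigma$.

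As $0<j-i<p$, the numbers $p$ and $j-i$ are coprime. Hence $(m_0,n)\in\Sigma$ for all sufficiently large $n$. For these $n$, Lemma~\ref{lem:unfold} and the choice of $m_0$ show that $(m,n)\in\Sigma$ iff $m\geqslant m_0$. For each of the finitely many other $n$, membership is monotone in $m$. Thus $\Sigma$ is stable.
\end{proof}

\begin{theorem}\label{thm:pspace}
Deciding whether a formula of \LTLs{} has a local first-order correspondent is PSPACE-complete. The same holds for global correspondents.
\end{theorem}
\begin{proof}
The two problems coincide by Corollary~\ref{cor:global}.

For $m,n$ in binary, we can test whether $(m,n)\in\Sp(\varphi)$ by guessing the walk of Lemma~\ref{lem:main} one vertex at a time. By Savitch's theorem this test is in PSPACE. Deleting repetitions within each part of a walk shows that a nonempty spectrum contains some $(m_0,n)$ with $m_0,n\leqslant K$. We search this range, and accept if no shape is found. Otherwise we obtain $m_0$. By Bertrand's postulate there is a prime in $[N,2N]$. We find one by trial division and apply Lemma~\ref{lem:prime}. All of this takes polynomial space.

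For hardness, recall that satisfiability of \LTLs{} over infinite words is PSPACE-complete \cite{SC85}. Given $\theta$ and a fresh atom $r$, put $\varphi=\neg(\theta\wedge G(r\leftrightarrow\neg Xr))$. If $\theta$ is unsatisfiable, then $\Sp(\varphi)=\emptyset$. Otherwise $\theta$ has a model $uv^\omega$. Then $\Sp(\varphi)$ contains $(|u|,2j|v|)$ for all $j\geqslant1$ and contains no shape with an odd loop, so it is not stable.
\end{proof}

\subsection{The Order Until}

The order Until can single out one point of a loop. This allows a formula to measure the length of the loop modulo a number written in binary.

\begin{theorem}\label{thm:conexp}
Deciding whether a formula of LTL has a local first-order correspondent is coNEXPTIME-complete. The same holds for global correspondents, and for formulas that use both Until operators.
\end{theorem}
\begin{proof}
\emph{Upper bound.} By Theorem~\ref{thm:main} and Lemma~\ref{lem:period}, $\varphi$ has no local correspondent iff there are $m,n<N+K!$ such that exactly one of $(m,n)$ and $\kappa_N(m,n)$ is in $\Sp(\varphi)$. Such numbers have $O(K\log K)$ bits. We guess them and check both memberships by repeated squaring of the $K\times K$ Boolean matrices of $A$ and $B$. This takes time polynomial in $K$. For the global problem we apply the procedure to $G\varphi$.

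\emph{Lower bound.} We use \textsc{Succinct 3Sat}, which is NEXPTIME-complete \cite[Chapter~20]{Pap94}. An instance is a circuit that maps each $j<2^r$ to the three literals of the $j$th clause of a formula $\Phi$, in variables $v_i$ with $i<2^r$. The question is whether $\Phi$ is satisfiable. By adding clauses $v\vee v\vee v$ for a new variable $v$, we may assume that some truth assignment falsifies $\Phi$.

By Ingham's theorem \cite{Ing37}, there is a constant $i_0$ such that $[i^3,(i+1)^3)$ contains a prime for every $i\geqslant i_0$. For $i<2^r$, let $P_i$ be the set of primes in $[(i+i_0)^3,(i+i_0+1)^3)$. These sets are nonempty and pairwise disjoint, and their members have $O(r)$ bits.

Call $(p_1,\epsilon_1,p_2,\epsilon_2,p_3,\epsilon_3)$, with $\epsilon_k\in\{0,1\}$, a \emph{test} if some clause of $\Phi$ has the following property for $k=1,2,3$: its $k$th literal has a variable $v_i$ with $p_k\in P_i$, and this literal is negative iff $\epsilon_k=1$. Let $Y$ be the set of $n\geqslant1$ such that, for some test,
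\[
p_k\mid n\iff\epsilon_k=1\qquad(k=1,2,3).
\]

Suppose that $\Phi$ is unsatisfiable, and let $n\geqslant1$. Choose one prime from each $P_i$, and make $v_i$ true iff that prime divides $n$. A falsified clause gives a test showing that $n\in Y$. So $Y$ contains all positive integers.

Suppose that $\Phi$ is satisfiable. For a truth assignment $g$, let $n_g$ be the product of all primes in those $P_i$ for which $g$ makes $v_i$ true. Then $n_g\in Y$ iff $g$ falsifies $\Phi$. So $Y$ and its complement are nonempty. Both are infinite, because $Y$ is periodic modulo the product of all the primes involved.

It remains to construct a formula with spectrum $\{(m,n):n\geqslant2,\ n\in Y\}$. Primality is in NP, so being a test is an NP property of the tuple and the circuit. The Cook--Levin construction gives, in polynomial time, a propositional formula $\theta(\bar p_1,\epsilon_1,\bar p_2,\epsilon_2,\bar p_3,\epsilon_3,\bar z)$ that is satisfiable in $\bar z$ exactly when the other atoms encode a test in binary.

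Take a further atom $e$, and tuples of atoms $\bar y_k$ of the same length as $\bar p_k$. Let $\gamma_k$ say that $\bar p_k$ has the same value at the next point, and that the next value of $\bar y_k$ is
\[
1\ \text{ if $e$ holds},\qquad 0\ \text{ if $e$ fails and }\bar y_k+1=\bar p_k,\qquad \bar y_k+1\ \text{ otherwise}.
\]
This is a Boolean combination, of polynomial size, of atoms and of atoms preceded by $X$. Put
\[
\psi=\lp\wedge e\wedge((\neg e)\U\top)\wedge\theta\wedge\bigwedge_{k=1}^3\big(G\gamma_k\wedge(\epsilon_k\leftrightarrow\bar y_k=0)\big).
\]
The first three conjuncts hold at $w$ iff $w$ has shape $(0,n)$ with $n\geqslant2$, and $w$ is the only point of its loop that satisfies $e$. Given this and $\theta$, the formula $G\gamma_k$ holds iff $\bar p_k$ has a constant value $p_k$ and $\bar y_k$ has the value $j\bmod p_k$ at $\Suc^jw$ for $1\leqslant j\leqslant n$. In particular, $\bar y_k$ has the value $n\bmod p_k$ at $w$.

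Hence $\psi$ is satisfiable exactly at the shapes $(0,n)$ with $n\geqslant2$ and $n\in Y$. The formula $\varphi=G\neg\psi$ has the required spectrum, which is stable iff $\Phi$ is unsatisfiable. Since $G\varphi$ is equivalent to $\varphi$, the reduction serves for both the local and the global problem.
\end{proof}

\subsection{Assignments to States}\label{sec:state}

Call $\varphi$ \emph{state-valid} at $w$ if it holds at $w$ under all assignments in which the truth of each atom at a path depends only on the first state of that path. A \emph{state correspondent} of $\varphi$ is a first-order formula $\alpha(x)$ over $\{\leqslant,\Suc,=\}$ that defines state-validity in the path frame of every transition system.

\begin{theorem}\label{thm:state}
Let $\varphi$ be any formula.
\begin{enumerate}
\item $\varphi$ has a state correspondent iff $\Sp(\varphi)$ is stable and $\varphi$ is state-valid at no path whose shape is in $\Sp(\varphi)$. In that case its state correspondents are its local correspondents, so Theorem~\ref{thm:main} provides one.
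\item It is decidable whether $\varphi$ has a state correspondent.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) State-validity at a path depends only on which of its positions carry equal states. It can thus be studied in the complete graph on $\mathbb N$, with self-loops, whose set of paths is $\mathbb N^\omega$.

In this frame, any two paths $w,w'$ of the same shape are related by an automorphism. To see this, start with the map $\Suc^iw\mapsto\Suc^iw'$. Every path has countably infinitely many $\Suc$-predecessors that are not suffixes of $w$, and likewise for $w'$. So the map extends, level by level, to an isomorphism between the connected components of $w$ and $w'$. If these components differ, use the inverse on the second. On all other components use the identity. The result preserves $\Suc$, and hence $\leqslant$.

Therefore, if $\varphi$ has a state correspondent, state-validity depends only on the shape. On lassos and on the ray it agrees with validity, so the two notions agree everywhere. The second condition in the statement expresses precisely this agreement, because validity implies state-validity. Now (1) follows from Theorem~\ref{thm:main}.

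(2) Stability is decidable by Theorem~\ref{thm:conexp}. It remains to decide whether $\varphi$ is state-valid at some word in $\mathbb N^\omega$ whose shape is in $\Sigma=\Sp(\varphi)$. By an \emph{image} of a word we mean its image under a letter-to-letter map. Let $\Delta$ be the set of valuations of the atoms of $\varphi$.

\emph{The shape $\infty$.} This case arises only if $\infty\in\Sigma$, which is decidable. State-validity at a word of this shape means that all its images over $\Delta$ satisfy $\varphi$ on the ray. This property passes to images.

A word that is not ultimately periodic has a binary image that is not ultimately periodic. If it has finitely many letters, the indicator word of one of them will do. Otherwise it has uncountably many binary images. So we may restrict attention to binary words.

The binary words with the above property form a finite intersection of inverse images of an LTL-definable language. We can therefore compute a B\"uchi automaton for them \cite{VW94}. It accepts a word that is not ultimately periodic iff some reachable accepting state has two loops with distinct labels of equal length. Indeed, two such loops yield uncountably many accepted words. If there are none, any two loop labels $y,z$ at a reachable accepting state satisfy $y^{|z|}=z^{|y|}$. They are then powers of one word, and every accepted word is ultimately periodic. The condition on loops can be checked in the product of the automaton with itself.

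\emph{Finite shapes.} A nonempty word is \emph{primitive} if it is not a proper power. The word $uv^\omega$ has shape $(|u|,|v|)$ iff $v$ is primitive and $u$ does not end with the last letter of $v$. Call a pair $(u,v)$ \emph{admissible} if
\begin{itemize}
\item $(|u|,|v|)\in\Sigma$ and $u$ does not end with the last letter of $v$, and
\item every image of $uv$ over $\Delta$, read as an assignment on $L_{|u|,|v|}$, makes $\varphi$ true at $0$.
\end{itemize}
Admissibility passes to images that keep the two last letters distinct. Let $R_k$ be the set of second components of admissible pairs over $\{1,\dots,k\}$. We must decide whether some $R_k$ contains a primitive word.

Let each step in Lemma~\ref{lem:main} read the atoms of the current type. This gives a finite automaton for the refuting assignments on lassos, written with a separator between tail and loop. By the closure properties of regular languages, each $R_k$ is effectively regular. Let $\ell\geqslant1$ be the number of states of an automaton for $R_4$. We claim that some $R_k$ contains a primitive word iff
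\begin{enumerate}
\item[(i)] $R_{\ell!+1}$ contains a primitive word of length at most $\ell!$, or
\item[(ii)] $R_4$ contains a word of length greater than $\ell!$ that is changed by cyclic rotation through $\ell!$ places.
\end{enumerate}
Condition (i) is a finite search, and (ii) asks whether $R_4$ meets a given regular language. So the claim completes the proof.

Let $(u,v)$ be admissible with $v$ primitive. If $|v|\leqslant\ell!$, merge all letters that do not occur in $v$; this gives (i). Otherwise rotation through $\ell!$ places changes $v$. Take an image over four letters that is injective on the set formed by two letters witnessing this change and by the last letters of $u$ and $v$. This gives (ii).

Conversely, (i) is clearly sufficient, so let $v$ be as in (ii). By the pumping lemma, $v=xyz$ with $1\leqslant|y|\leqslant\ell$ and $xy^jz\in R_4$ for all $j$. Put $t=zx$. Then $yt\neq ty$, since otherwise rotation through $|y|$ places, and hence through $\ell!$ places, would fix $v$.

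We use the theorem of Fine and Wilf \cite{FW65}: a word of length at least $a+b$ with periods $a$ and $b$ has period $\gcd(a,b)$. Choose $j$ with $(j-2)|y|\geqslant|t|$, and suppose that $y^jt$ is a proper power of a primitive word $r$. Then $|y^j|\geqslant|y|+|r|$, so $y^j$ has period $\gcd(|y|,|r|)$. As $r$ is primitive, $y$ is a power of $r$. Then so is $t$, which contradicts $yt\neq ty$. Hence $y^jt$ is primitive, and so is its rotation $xy^jz\in R_4$.
\end{proof}

\subsection{Examples}

McKinsey's formula $GFq\to FGq$ is valid exactly at the shapes $(m,1)$. Its local correspondent is $\exists y\,(x\leqslant y\wedge\Suc y=y)$. By Proposition~\ref{prop:strict}, the LTL Sahlqvist formulas of \cite{LB22} do not reach this condition.

The formula $F(q\leftrightarrow Xq)$ is valid exactly at the shapes $(m,n)$ with $n$ odd, so it has no correspondent. Its conjunction with $XGr\to r$ is valid exactly at the shapes $(0,n)$ with $n$ odd. For every odd prime $p$, the spectrum of this conjunction contains $(1,p)$ but not $(0,p)$. This shows why Lemma~\ref{lem:prime} must use the shortest tail.

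Every formula of \LTLs{} without $X$ has a correspondent. Such a formula is invariant under stuttering \cite[Chapter~7]{BK08}. Repeating a letter of $v$ in a countermodel $uv^\omega$ therefore gives countermodels with the same tail and all longer loops, and Lemma~\ref{lem:prime} applies.

Finally, $q\to Xq$ has the local correspondent $\Suc x=x$ but has no state correspondent. It is state-valid at $001^\omega$ and not at $021^\omega$, although both paths have shape $(2,1)$.

\section{Conclusions}

On path frames, with atoms ranging over sets of paths, the extended Sahlqvist formulas express every first-order condition that LTL can express. By Lemma~\ref{lem:period}, the only obstacle to first-order definability is a dependence on the length of the tail or the loop modulo some number. The two Until operators obey the same correspondence theorem. They differ in the conditions they define and in the complexity classes for which the decision problem is complete.

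For assignments to states we have proved decidability, but we have not determined the exact complexity. We have also left open the corresponding problem for a first-order language that can say that two paths begin in the same state.

\end{document}
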